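# An Almost-Linear Time Algorithm for Querying Earth Mover's Distance in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EMD query problem asks on which side of a threshold $T$ the earth mover's distance (EMD) of two weighted point sets lies. Ding, Chen, Yang and Wang gave a hierarchical algorithm whose time grows polynomially in $\Delta/\delta$, where $\Delta$ is the radius of the data and $\delta$ is the gap between the EMD and $T$. We show that this polynomial dependence is unnecessary for arbitrary point sets in $\mathbb R^3$. For every fixed $\gamma>0$, a query on $n$ points with polynomially bounded weights takes expected time $O(n^{1+\gamma}(2+\Delta/\delta)^\gamma)$. Moreover, the EMD can be computed to any inverse-polynomial accuracy in almost-linear time. The main ingredient is a structure theorem: for every feasible dual solution, the nearly tight pairs are covered by nearly tight complete bipartite graphs of almost-linear total size. For polynomially bounded integer inputs in $\mathbb R^3$, we also obtain exact almost-linear algorithms for quadratic optimal transport, bichromatic closest pair and the Euclidean minimum spanning tree. The previous bound for the last two problems was $O(n^{4/3})$. The structure theorem fails in $\mathbb R^4$.

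## 1 Introduction

Let $A$ and $B$ be weighted point sets of equal total weight. Their *Earth Mover's Distance (EMD)* is the least average distance over which the weight of $A$ must travel to produce $B$. Three-dimensional instances arise in two common ways.

**i. Comparing shapes.** A scanned or generated object is a point cloud in $\mathbb R^3$. The points usually lie on curves and surfaces, so they cannot be assumed to be evenly spread in space.

**ii. Comparing images.** The colors of an image form a weighted point set in a three-dimensional color space [22].

Ding, Chen, Yang and Wang [9] studied the **EMD query problem**, in which the EMD only has to be compared with a threshold $T$. Their algorithm refines a clustering until a black-box solver on the cluster centers settles the comparison. In doubling dimension $\rho$ it may need $(\Delta/\delta)^{\Theta(\rho)}$ clusters. When the gap $\delta$ is polynomially small, the clusters become single points and nothing is saved. The known near-linear approximation schemes have the same difficulty.

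**Our contribution.** We remove this difficulty in three dimensions, with no assumption on the positions of the points. For every fixed $\gamma>0$ we obtain the following results.

**(1).** For polynomially bounded weights, an EMD query in $\mathbb R^3$ takes expected time $O(n^{1+\gamma}(2+\Delta/\delta)^\gamma)$. A flow with additive error $\epsilon\Delta$ takes expected time $O(n^{1+\gamma}\epsilon^{-\gamma})$ (Theorem 2).

**(2).** For polynomially bounded integer inputs in $\mathbb R^3$, optimal transport with squared Euclidean cost, all nearest neighbors between two sets, and the Euclidean minimum spanning tree can be computed exactly in expected time $O(n^{1+\gamma})$ (Theorem 3).

Both follow from a theorem on the small entries of nonnegative matrices of low rank (Theorem 1). Its proof uses compactness, so the constants, which depend only on $\gamma$, are not explicit.

### 1.1 Existing Methods for Computing EMD

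Almost-linear minimum cost flow algorithms [3, 8] compute the EMD to inverse-polynomial accuracy in time $n^{2+o(1)}$. We know of no better published worst-case bound in $\mathbb R^3$. In fixed dimension there are $(1+\epsilon)$-approximation algorithms with time $\tilde O(n\epsilon^{-O(1)})$ [13, 18]. The sparsest known Steiner spanners in $\mathbb R^3$ still have about $n/\epsilon$ edges [19].

Subquadratic exact algorithms have been published for planar matching with integer coordinates [23], for planar matching between two samples of one distribution [15, 21], and for squared Euclidean cost on a full grid [17]. The multiscale solver of Maggioni [20] certifies its accuracy, and its near-linear bounds hold under conditions on the requested accuracy and on the run.

For bichromatic closest pair and the Euclidean minimum spanning tree in $\mathbb R^3$, Agarwal *et al.* [1] obtained expected time $O((n\log n)^{4/3})$ in 1991. Chan and Zheng [7] removed the logarithmic factor. These bounds hold for real coordinates, and we know of no smaller exponent for polynomially bounded integers. The exponent $4/3$ also appears in the corresponding incidence bound of Edelsbrunner and Sharir [10].

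We borrow several tools. The recursive use of Gonzalez's algorithm [16] and the gap-dependent stopping rule follow [9]. Cabello *et al.* [4] combined biclique covers with almost-linear flow algorithms. Improving a dual solution by crude solves on reduced costs is the principle of cost scaling [14]; see also Zuzic's boosting framework [24]. We also use well-separated pairs [5] and the coordinates of Lie sphere geometry [6]. The new ingredient is the existence of small covers (Lemma 1 and Claim 2).

### 1.2 Preliminaries

We work in the real RAM with square roots. Hidden constants may depend on $\gamma\in(0,1)$.

**Definition 1 (Earth Mover's Distance).** Let $A,B$ be finite point sets with positive integer weights $\alpha_a,\beta_b$, each side having total weight $W$, and let $n=|A|+|B|$. A *flow* is a nonnegative matrix $(f_{ab})$ with row sums $\alpha_a$ and column sums $\beta_b$. Its cost is $\frac1W\sum f_{ab}\|a-b\|$, and $\mathcal{EMD}(A,B)$ is the minimum cost.

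**Definition 2 (EMD Query).** Let $\Delta>0$ be the larger of the radii of the minimum enclosing balls of $A$ and $B$. Given $T\ge0$ and $\epsilon\in(0,1)$, report a true statement among the following:

- **case 1:** $\mathcal{EMD}(A,B)>T$;
- **case 2:** $\mathcal{EMD}(A,B)<T$;
- **case 3:** $\delta\le\epsilon\Delta$, where $\delta=|\mathcal{EMD}(A,B)-T|$.

A *potential* $u$ assigns a real number to each point of $A$ and each point of $B$. It is *feasible* if every *slack* $s(a,b)=\|a-b\|-u_a-u_b$ is nonnegative. Its value is $L(u)=\frac1W(\sum\alpha_au_a+\sum\beta_bu_b)$. Every flow satisfies
$$\operatorname{cost}(f)=L(u)+\frac1W\sum f_{ab}\,s(a,b).\tag{1}$$

**Definition 3 (Cover).** Consider a nonnegative matrix on $A\times B$. A *block* is a nonempty product $A'\times B'\subseteq A\times B$, and its size is $|A'|+|B'|$. A *$(\lambda,K)$-cover* is a family of blocks such that every entry at most $\lambda$ lies in a block, and every entry in a block is at most $K\lambda$. Its size is the sum of the sizes of its blocks.

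For $X,Y\subset\mathbb R^k$ we consider the matrix with entries $\langle x,y\rangle$. We write $M(X,Y)$ for the supremum of its entries, or $0$ if there are none.

**Definition 4 (Admissible Pair).** A pair of finite families $X,Y\subset\mathbb R^k$ is *admissible* if all its entries are nonnegative and either

- $k\le5$, or
- $k=6$, and some symmetric matrix $Q$ of signature $(4,2)$ satisfies $x^\top Qx=0$ on $X$ and $y^\top Q^{-1}y=0$ on $Y$.

Admissibility is preserved by taking subsets, by positive scaling, and by a change of coordinates $(x,y)\mapsto(Sx,S^{-\top}y)$.

**Claim 1.** *If $k\le 6$ and all entries lie in $[0,M]$ with $M>0$, then in linear time we can change coordinates so that $X\subset[-32,32]^k$ and $Y\subset[-M,M]^k$.*

To see this, temporarily add to $X$ multiples of the unit vectors, so small that their entries lie in $[-M,M]$. Choose $v_1,\dots,v_k$ from this family, each farthest from the span of its predecessors. Write any member as $\sum c_iv_i$. Taking its component along the $i$-th Gram–Schmidt direction gives $|c_i|\le1+\sum_{j>i}|c_j|$, so $|c_i|\le 32$. The new coordinates of $y$ are the numbers $\langle v_i,y\rangle\in[-M,M]$.

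**The black box.** Consider a feasible acyclic network with $m$ uncapacitated arcs, integer costs in $[0,C]$, and integer supplies of total $W$. An integral minimum cost flow can be found in time $m^{1+o(1)}\log(2W)\log(2C)$ [3]. An optimal dual solution is then given by shortest paths in the residual network, which take expected time $O(m\log^8m\log(2C))$ [2].

**Organization.** Section 2 constructs covers for admissible pairs. Section 3 uses them to answer EMD queries, and Section 4 treats other measures. Section 6 proves the central Claim 2.

## 2 Hierarchical Covering Algorithm

**Our approach and high-level idea.** We build a tree whose nodes are blocks of the matrix. In a block whose entries are at most $M$, we change coordinates and cluster the rows and columns into constantly many groups. We then cover the small entries by sub-blocks whose entries are at most $M/\sqrt R$, for a large constant $R$.

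A row or column may be copied into several sub-blocks. The following lemma shows that the total size only needs to grow by an arbitrarily small power of $R$.

**Lemma 1.** *For every $\gamma$ there is a constant $K_0$ with the following property. Let $(X,Y)$ be admissible with entries at most $M$, and give its vectors positive weights of total $w$. For every $0<\lambda\le M$ there is a $(\lambda,K_0)$-cover whose blocks have total weight at most*
$$w\,(M/\lambda)^\gamma\bigl(1+\ln(|X||Y|)\bigr).$$

*Proof.* We cover the entries at most $\lambda$ greedily. Let $F\neq\emptyset$ be the set of those still uncovered. Choose a block $X'\times Y'$ maximizing
$$\frac{|F\cap(X'\times Y')|}{\bigl(w(X')+w(Y')\bigr)\max\{M(X',Y'),\lambda\}^\gamma}.\tag{2}$$
Comparison with the block $X\times Y$ shows that its weight is at most
$$w\,(M/\lambda)^\gamma\,|F\cap(X'\times Y')|/|F|.$$
Summing over the greedy steps gives the stated harmonic bound. It remains to prove that a maximizer always satisfies $M(X',Y')\le K_0\lambda$.

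Suppose that no such $K_0$ exists. Then there is a sequence of instances with maximizers $X_i\times Y_i$ and $M(X_i,Y_i)/\lambda_i\to\infty$. Scale so that $M(X_i,Y_i)=1$ and $\lambda_i\to0$. By Claim 1 we may assume that $X_i,Y_i\subset[-32,32]^k$.

Let $\pi_i$ be the uniform probability measure on the pairs of $F$ in $X_i\times Y_i$. Let $\mu_i,\nu_i$ be the weights on $X_i,Y_i$, scaled to have combined mass $1$. Maximality of (2) gives, for all $X'\subseteq X_i$ and $Y'\subseteq Y_i$,
$$\pi_i(X'\times Y')\le\max\{M(X',Y'),\lambda_i\}^\gamma\bigl(\mu_i(X')+\nu_i(Y')\bigr).\tag{3}$$

Pass to a subsequence along which $k$ is constant, the sets converge in Hausdorff distance to compact sets $X,Y$, and the measures converge weakly to $\pi,\mu,\nu$. The entries of $(X,Y)$ are nonnegative, and $\pi$ is a probability measure carried by the zero entries.

Given compact sets $X'\subseteq X$ and $Y'\subseteq Y$, apply (3) to the points in their open $r$-neighborhoods. The entries there are at most $M(X',Y')+O(r)$. Letting $i\to\infty$ by the portmanteau theorem, and then $r\to0$, we get
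$$\pi(X'\times Y')\le M(X',Y')^\gamma\bigl(\mu(X')+\nu(Y')\bigr).\tag{4}$$
By inner regularity, (4) holds for all Borel sets.

Call $(X,Y,\pi,\mu,\nu)$ a *stable system* if $X,Y\subset\mathbb R^k$ are compact with nonnegative entries, the three measures are finite, $\pi\ne0$ is carried by the zero entries, and (4) holds. We have constructed a stable system.

If $k=6$, we may also assume that the matrices $Q_i/\|Q_i\|$ and $Q_i^{-1}/\|Q_i^{-1}\|$ from Definition 4 converge. Their limits satisfy the following condition.

> **(Q)** The symmetric matrices $Q,Q^*$ are nonzero, their quadratic forms vanish on $X$ and $Y$ respectively, and $Q^*Q=cI$. Either $c=0$, or both matrices have signature $(4,2)$.

**Claim 2.** *There is no stable system with $k\le5$, and no stable system with $k=6$ that satisfies (Q).*

We prove Claim 2 in Section 6. It gives the required contradiction. ∎

---

**Algorithm 1: Hierarchical Covering Algorithm**

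**Input:** An admissible pair $(X,Y)$, an upper bound $M$ on its entries, and $\lambda>0$.

1. If $M\le R\lambda$, output $X\times Y$ and return.
2. Change coordinates by Claim 1. Run Gonzalez's farthest-point algorithm on $X$ and on $Y/M$ until all clusters have radius at most $1/(100R)$. Weight each center by the size of its cluster.
3. By exhaustive search, find a minimum-weight family of blocks of centers that contains every center entry at most $2M/R$, and no entry above $M/\sqrt R-M/R$.
4. In each block, replace the centers by their clusters and recurse with the bound $M/\sqrt R$.

---

**Correctness.** The centers in Step 2 are $1/(100R)$-separated, so there are $O(R^6)$ of them. Replacing two vectors by their centers changes their entry by at most $33\sqrt6\,M/(100R)\le M/R$. Hence every entry at most $\lambda<M/R$ survives in some child, and all entries of a child are at most $M/\sqrt R$. The output is therefore a $(\lambda,R)$-cover.

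**Running time.** The centers form an admissible pair. Apply Lemma 1 to them with exponent $\gamma/4$ and threshold $2M/R$. If $\sqrt R\ge2K_0+1$, the resulting cover is feasible in Step 3. So the total size of the children is at most $R^{\gamma/4}\,O(\log R)$ times the size of their parent. We fix $R\geq 4$ large enough that this factor is at most $R^{\gamma/2}$.

The recursion has depth at most $2\log_R(M/\lambda)$. Since $R$ is constant, each node takes time linear in its size. Summing over the levels gives the following theorem.

**Theorem 1.** *For every $\gamma$ there is a constant $R$ with the following property. Given an admissible pair with $n$ vectors and entries at most $M$, and given $0<\lambda\le M$, Algorithm 1 computes a $(\lambda,R)$-cover. Its size and the running time are $O(n(M/\lambda)^\gamma)$.*

**Remark 1 (Four-dimensional polytopes).** Let a $4$-polytope have $f_0$ vertices in $\{0,\dots,\Phi\}^4$ and $f_3$ facets. Its slack matrix has rank five and can be taken to have integer entries at most $\Phi^{O(1)}$. For $R\lambda<1$, the blocks consist of vertex–facet incidences. Three facets share at most two vertices, so the number of entries of a block is at most twice its size. Thus there are $O((f_0+f_3)\Phi^\gamma)$ incidences for every $\gamma$. This bounds the fatness [11] of such a polytope by $\Phi^{o(1)}$.

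## 3 EMD Query Algorithm

**High-level idea of Algorithm 2.** We maintain a feasible potential $u$ and a number $G$ such that
$$L(u)\le\mathcal{EMD}(A,B)\le L(u)+G.\tag{5}$$
By (1), the remaining gap is itself a transportation cost, with the slacks as costs. Covers at geometrically increasing thresholds give a sparse network that underestimates the slacks by at most a constant factor, up to a small additive term. One call to the black box then reduces $G$ by a constant factor.

**Theorem 2.** *Fix $\gamma>0$, and let $A,B\subset\mathbb R^3$ be arbitrary weighted point sets. With a suitable constant $R$, Algorithm 2 always answers the EMD query correctly. Its expected time is*
$$O\bigl(n^{1+\gamma}\Lambda^\gamma\log(2W)\bigr),\qquad\text{where }\Lambda=2+\min\{1/\epsilon,\ \Delta/\delta\}.$$
*A flow and a feasible potential whose values differ by at most $\epsilon\Delta$ can be computed in expected time $O(n^{1+\gamma}\epsilon^{-\gamma}\log(2W))$.*

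**Remark 2.** (i) Real weights can be rounded to integers of total $O(n/\epsilon)$ with error $O(\epsilon\Delta)$.

(ii) With $O(nd)$ extra time, the theorem also applies when $A$ lies in a two-dimensional plane $H\subset\mathbb R^d$ and $B\subset\mathbb R^d$ is arbitrary. The map $b\mapsto(\operatorname{proj}_Hb,\operatorname{dist}(b,H))$ is $1$-Lipschitz and preserves all distances to $A$.

(iii) **Such covers do not exist in $\mathbb R^4$.** We use a lifting in the style of Erickson [12]. Take the standard grid example of $n$ points and $n$ lines with $\Omega(n^{4/3})$ incidences. Represent them by unit vectors $p,l\in\mathbb R^3$, so that incidence means $\langle p,l\rangle=0$.

The matrices $pp^\top$ lie on the $4$-sphere of symmetric matrices with trace and Frobenius norm $1$. They avoid each open cap $\{Z:l^\top Zl<0\}$, and lie on its boundary exactly at the incidences. Project stereographically from $p_0p_0^\top$, where $p_0$ is a new point on none of the lines, with polynomially bounded integer coordinates in the plane. The caps become balls in $\mathbb R^4$.

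Give the projected points potential $0$, and give the center of each ball its radius. This potential is feasible. All numbers are algebraic of bounded degree and polynomial height, so distances are at most $n^{O(1)}$ and nonzero slacks are at least $n^{-O(1)}$. The zero slacks contain no $2\times2$ block. Hence covers at a polynomially small threshold have size $\Omega(n^{4/3})$.

We scale the input so that both sets have diameter at most $1$ and $\Delta\ge1/4$. One farthest-point computation in each set suffices for this. Let $K=3R$.

---

**Algorithm 2: EMD Query Algorithm**

**Input:** $A,B\subset\mathbb R^3$, $T\ge0$ and $\epsilon\in(0,1)$.

1. Pick $a_0\in A$ and $b_0\in B$. Set all $u_a=0$, all $u_b=\|a_0-b_0\|-2$, and $G=4$.
2. Repeat the following steps.
   - (a) If $L(u)>T$, return **case 1**. If $L(u)+G<T$, return **case 2**. If $G\le\epsilon/4$, return **case 3**.
   - (b) Replace each $u_a$ by $\max\{u_a,\max_Au-1\}$. Then do the same on $B$.
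   - (c) Let $\lambda_0$ be the largest power of two at most $G/(2K)$. For each $\lambda_i=2^i\lambda_0\le8$, compute a $(\lambda_i,K)$-cover of the slacks by Lemma 2.
   - (d) For each block $A'\times B'$ of the $i$-th cover, create a node with arcs of cost $0$ from $A'$ and arcs of cost $c_i$ to $B'$. Here $c_0=0$ and $c_i=\lambda_{i-1}$ for $i\ge1$.
   - (e) Use the black box to route the weights of $A$ to $B$ in this network. Let $z$ be the optimal dual on $A$ and $B$, signed so that $z_a+z_b$ is at most the network distance from $a$ to $b$. Set $u\leftarrow u+z$ and $G\leftarrow(1-\frac1{4K})G$.

---

The proof of Theorem 2 needs two lemmas.

**Lemma 2.** *For every feasible potential and every $0<\lambda\le8$, a $(\lambda,K)$-cover of the slacks can be computed with time and size $O(n\lambda^{-2\gamma})$.*

*Proof.* Enclose each of $A$ and $B$ in a unit cube. For a pair of cubes of side $r$ at distance $d_0$, put $w=2\sqrt3\,r$. All distances between their points lie in $[d_0,d_0+w]$. If $w\le\max\{\lambda,d_0/7\}$, keep the pair. Otherwise split both cubes into eight and recurse on the pairs of nonempty children.

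A cube belongs to $O(1)$ pairs at each level. So we obtain a partition of $A\times B$ into blocks of total size $O(n\log(2+1/\lambda))$.

In one such block, let $a^*$ and $b^*$ have the largest potentials on their sides. Then $s(a,b)$ differs by at most $w$ from
$$s(a^*,b^*)+(u_{a^*}-u_a)+(u_{b^*}-u_b).$$
The three terms are nonnegative, so each is at most $w+\lambda$ whenever $s(a,b)\le\lambda$. Discard the block, a point $a$, or a point $b$ if the corresponding term exceeds $w+\lambda$. All remaining slacks are at most $4w+3\lambda$. If the block is still nonempty and $w\le\lambda$, output it.

If instead $\lambda<w\le d_0/7$, the remaining slacks are at most $7w\le d_0$. Define
$$x_a=\bigl(a,\ u_a,\ 1,\ \|a\|^2-u_a^2\bigr),\qquad y_b=\tfrac1{d_0}\bigl(-2b,\ -2u_b,\ \|b\|^2-u_b^2,\ 1\bigr).$$
With $s=s(a,b)$, we have
$$\langle x_a,y_b\rangle=\frac{\|a-b\|^2-(u_a+u_b)^2}{d_0}=s\cdot\frac{2\|a-b\|-s}{d_0}\in[s,3s].$$
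The form $x_1^2+x_2^2+x_3^2-x_4^2-x_5x_6$ has signature $(4,2)$ and vanishes on every $x_a$. Its inverse form $y_1^2+y_2^2+y_3^2-y_4^2-4y_5y_6$ vanishes on every $y_b$. Thus the pair is admissible. Theorem 1, with $M=21w=O(1)$ and threshold $3\lambda$, yields a $(\lambda,3R)$-cover of the slacks in this block. Summing over the blocks proves the lemma. ∎

**Lemma 3.** *Algorithm 2 keeps $u$ feasible and maintains (5). A round that starts with the bound $G$ also yields an integral flow of cost at most $\mathcal{EMD}(A,B)+(2K+1)G$.*

*Proof.* The initial slacks lie in $[0,4]$, so (5) holds by (1). Step (b) does not decrease $L(u)$, and it preserves feasibility because both diameters are at most $1$.

After Step (b), let $g=\mathcal{EMD}(A,B)-L(u)\le G$. Any two slacks differ by at most $4$, and the smallest is at most $g\le4$ by (1). So all slacks are at most $8$.

For a pair $(a,b)$, let $i$ be least with $s(a,b)\le\lambda_i$. The pair lies in a block of the $i$-th cover, and $c_i\le s(a,b)$. Hence the network is feasible and $z_a+z_b\le s(a,b)$. Thus $u+z$ is feasible.

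Let $v=L(z)\le g$. By duality, $v$ is the optimal network cost divided by $W$. Every pair in a block of the $i$-th cover has slack at most $2Kc_i+K\lambda_0$. Pair the incoming and outgoing flow at each new node. This gives an integral flow from $A$ to $B$ with average slack at most $2Kv+K\lambda_0\le 2Kv+G/2$, which proves the last assertion. It also shows that $g\le2Kv+G/2$. The new gap is therefore
$$g-v\le\Bigl(1-\frac1{2K}\Bigr)g+\frac G{4K}\le\Bigl(1-\frac1{4K}\Bigr)G.\qquad∎$$

*Proof (of Theorem 2).* Correctness follows from (5) and $\Delta\ge1/4$.

If a round passes Step (a), then $G>\epsilon/4$ and $G\ge\delta$, so $1/G=O(\Lambda)$. There are thus $O(\log\Lambda)$ rounds. By Lemma 2, each network has $O(n\Lambda^{2\gamma})$ arcs. After division by $\lambda_0$, its costs are integers of size $O(\Lambda)$. The total expected time is
$$O\bigl((n\Lambda^{2\gamma})^{1+\gamma}\log(2W)\log^2\Lambda\bigr).$$
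Running the construction with $\gamma/5$ in place of $\gamma$ gives the stated bound.

For the last assertion, omit Step (a) and stop after a round that starts with $(2K+2)G\le\epsilon/4$. ∎

## 4 Exact Algorithms for Other Measures

**Theorem 3.** *Fix $\gamma>0$. For $n$ points in $\{0,\dots,\Phi\}^3$, the following can be computed exactly:*

1. *an optimal flow for the cost $\|a-b\|^2$, in expected time $O(n^{1+\gamma}(\Phi W)^\gamma)$;*
2. *a nearest point of $A$ for every $b\in B$, and hence a bichromatic closest pair and the Hausdorff distance, in time $O(n\Phi^\gamma)$;*
3. *a Euclidean minimum spanning tree, in time $O(n\Phi^\gamma\log n)$.*

*Proof.* For all numbers $u_a,u_b$,
$$\|a-b\|^2-u_a-u_b=\bigl\langle(a,\,1,\,\|a\|^2-u_a),\ (-2b,\,\|b\|^2-u_b,\,1)\bigr\rangle.$$
So Theorem 1 applies with $k=5$ whenever these entries are nonnegative. In each part we take its exponent sufficiently small.

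(1) Divide the costs by $3\Phi^2$, so that they lie in $[0,1]$. Run the rounds of Algorithm 2 from $u=0$ and $G=4$, using Theorem 1 in place of Lemma 2. The proof of Lemma 3 is unchanged. Stop after a round that starts with $(2K+1)G<1/(3\Phi^2W)$. Its integral flow is optimal, because the costs of integral flows are multiples of $1/(3\Phi^2W)$.

(2) Let $d_b=\min_a\|a-b\|^2$. We maintain $t_b\le d_b\le t_b+w$ for all $b$, starting from $t_b=0$ and $w=3\Phi^2$. In each round, compute a $(\lambda,R)$-cover of the matrix $\|a-b\|^2-t_b$ with $\lambda=w/(2R)$. If $b$ occurs in a block, then $d_b\le t_b+w/2$. Otherwise $d_b>t_b+\lambda$, and we increase $t_b$ by $\lambda$. In both cases we may replace $w$ by $w-\lambda$.

After $O(\log(2\Phi))$ rounds we have $Rw<1$. Compute one more cover with $\lambda=w$. Every $b$ occurs in a block, and every $a$ in that block satisfies $\|a-b\|^2<d_b+1$. By integrality, $a$ is a nearest point.

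(3) We follow the reductions of [1, 5]. Apply the cube splitting of Lemma 2 to two copies of the point set, starting from cubes of side $\Phi$ and using $\lambda=1/2$. The blocks have total size $O(n\log(2\Phi))$. Each is a single pair or satisfies $w\le d_0/7$. Select a closest pair $(a',b')$ in each block by part (2).

Any other pair $(a,b)$ of that block has $\|a'-b'\|\le\|a-b\|$ and $\|a-a'\|,\|b-b'\|<\|a-b\|$. By induction on distance, every pair is joined by a path of selected edges, each no longer than the distance of that pair. So the selected edges contain a minimum spanning tree, which Kruskal's algorithm finds. ∎

## 5 Future Work

The main question left open is quantitative. A polylogarithmic factor in place of $(M/\lambda)^\gamma$, with explicit constants, might lead to a practical algorithm. It is also open whether Theorem 3 holds for arbitrary real coordinates. By Remark 2(iii), an almost-linear bound in four dimensions, or in general low doubling dimension, would need a different method.

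## 6 Proof of Claim 2

Suppose that a stable system as in the claim exists. Call $x$ and $y$ *partners* if $\langle x,y\rangle=0$. Inequality (4) forces the partners of a typical vector to be spread over many scales. We show that nonnegativity then makes $X$ too flat for (4) to hold.

In this section, constants may depend on the system.

### 6.1 Reductions

The following operations preserve stability. The first two also preserve (Q).

- Restrict $\pi$ to a Borel set of positive measure, and shrink $X,Y$ to compact sets that carry it.
- Multiply the vectors by continuous positive factors, push the measures forward, and multiply $\mu,\nu$ by a large constant.
- If $X$ lies in a linear hyperplane, project $Y$ orthogonally onto it and push the measures forward. This lowers $k$ by one. The same holds with the sides exchanged.

For $F\subseteq X\times Y$, write $F_x=\{y:(x,y)\in F\}$ and $F^y=\{x:(x,y)\in F\}$.

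**Lemma 4.** *Let $F$ be a Borel set of zero entries. If every $F^y$ is covered by $N\ge1$ sets of diameter at most $r$, then $\pi(F)=O(Nr^\gamma)$. The same holds for the sections $F_x$.*

*Proof.* By inner regularity we may assume that $F$ is compact. Partition $\mathbb R^k$ into half-open cubes $D$ of side $r$, and let $Y_D=\{y:F^y\cap D\ne\emptyset\}$. Then $M(X\cap D,Y_D)=O(r)$, and each $y$ belongs to at most $2^kN$ of the sets $Y_D$. Sum (4) over all $D$. ∎

**Lemma 5.** *Let $\phi,\psi$ be Borel maps from $X,Y$ to a compact metric space, with $\phi(x)=\psi(y)$ for $\pi$-almost every pair. Then for some $z$ there is a stable system on $X,Y$ whose pair measure is carried by $\phi^{-1}(z)\times\psi^{-1}(z)$. In particular, not all entries of this product are zero.*

*Proof.* Let $\varrho$ be the sum of the images of $\pi,\mu,\nu$ under these maps. Disintegrate the three measures over $\varrho$, obtaining finite measures $\pi_z,\mu_z,\nu_z$ on the fibers.

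Let $X',Y'$ be intersections of $X,Y$ with finite unions of closed rational boxes. For any Borel set $S$, apply (4) to $X'\cap\phi^{-1}S$ and $Y'\cap\psi^{-1}S$. This gives
$$\int_S\pi_z(X'\times Y')\,d\varrho\le M(X',Y')^\gamma\int_S\bigl(\mu_z(X')+\nu_z(Y')\bigr)\,d\varrho.$$
Hence, for almost every $z$, the fiber measures satisfy (4) for all these countably many pairs. Decreasing intersections extend (4) to compact sets, and inner regularity extends it to Borel sets. Choose such a $z$ for which $\pi_z$ is nonzero and carried by the zero entries. The last assertion follows from (4). ∎

We now put the system in a normal form.

**Affine charts.** By (4), the pairs with $x=0$ or $y=0$ have measure zero. Restrict to a small neighborhood of a pair of nonzero vectors in the support of $\pi$, and rescale. We may then assume that
$$\langle x,e\rangle=1\ \text{ on }X,\qquad\langle y,e'\rangle=1\ \text{ on }Y$$
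for fixed vectors $e,e'$, and that both sets have diameter at most $1$.

**Spans of partners.** Let $\pi_x$ be the conditional distribution of $y$ given $x$. Sample $x$ from the normalized marginal of $\pi$, and then sample $y_0,y_1,\dots$ independently from $\pi_x$. Let $p\geq 1$ be least such that $y_0,\dots,y_p$ are linearly dependent with positive probability. By minimality, for almost every $x$,
$$\pi_x\text{ gives zero mass to every linear subspace of dimension less than }p.\tag{6}$$

Write $y_i=f(x,\vartheta_i)$, where $f$ is Borel and the $\vartheta_i$ are independent uniform variables. By Fubini's theorem we can fix $\vartheta_1,\dots,\vartheta_p$ so that the space
$$U_x=\operatorname{span}\{f(x,\vartheta_1),\dots,f(x,\vartheta_p)\}$$
is almost always a $p$-dimensional subspace of $x^\perp$, and $\pi\{y\in U_x\}>0$. Restrict $\pi$ to the pairs with $y\in U_x$. Property (6) persists under every restriction, since the new conditional measures are absolutely continuous with respect to the old ones.

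Repeat this construction on the other side. We obtain spaces $V_y\subseteq y^\perp$ of some dimension $q$, with $x\in V_y$ almost everywhere and with the analogue of (6). The hypotheses are symmetric, so we may assume $p\ge q$.

**Continuity.** Restrict $\pi$ to a compact set $E$ of positive measure on which $U_x,V_y$ have dimensions $p,q$ and
$$y\in U_x\subseteq x^\perp,\qquad x\in V_y\subseteq y^\perp.$$
The map $x\mapsto E_x$ is upper semicontinuous, hence Borel for the Hausdorff metric. By Lusin's theorem, we can restrict $x$ to a compact set of positive marginal measure on which this map is continuous. Shrink $E$ accordingly, and let $X,Y$ be its two projections.

Write $\omega(x,x')$ for the Hausdorff distance between $E_x$ and $E_{x'}$. Then $\omega(x,x')\to0$ as $x'\to x$ in $X$.

### 6.2 Chords and Scales

**Lemma 6.** *Let $x,x',x''\in X$, let $y\in E_x\cap E_{x''}$, and let $t\in[0,1]$. Then*
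$$0\le\langle x',y\rangle\le\omega(x,x')\,\|x'-(1-t)x-tx''\|.$$

*Proof.* Put $\xi=x'-(1-t)x-tx''$, and choose $y'\in E_{x'}$ with $\|y-y'\|\le\omega(x,x')$. We have $\langle\xi,y\rangle=\langle x',y\rangle$. Nonnegativity of the entries gives $\langle\xi,y'\rangle\le0$. So $\langle x',y\rangle\le\langle\xi,y-y'\rangle$. ∎

For almost every $x$, the set $E_x$ spans $U_x$ by (6). Taking $x''=x$ in Lemma 6 shows that, for such $x$,
$$\langle x'-x,v\rangle=o(\|x'-x\|)\quad\text{for every }v\in U_x,\text{ as }x'\to x\text{ in }X.\tag{7}$$

Let $\ell$ be a coordinate functional or its negative. An integer $j\ge0$ is an *$\ell$-scale* of $(x,y)\in E$ if some $x'\in E^y$ satisfies
$$\ell(x'-x)\ge0\qquad\text{and}\qquad2^{-j-1}<\|x'-x\|\le2^{-j}.$$

**Lemma 7.** *There is $\theta>0$ such that almost every $(x,y)$ has, for each $\ell$ and all sufficiently large $J$, at least $\theta J$ $\ell$-scales below $J$.*

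*Proof.* Fix $y,\ell,J$ and a set $P\subseteq\{0,\dots,J-1\}$. Let $S$ consist of the $x\in E^y$ for which the $\ell$-scales of $(x,y)$ below $J$ are exactly $P$. Suppose two points of $S$ have distance in $(2^{-j-1},2^{-j}]$ with $j<J$. Then $j$ is an $\ell$-scale at one of them, so $j\in P$.

Consider a subset of $S$ of diameter at most $2^{-j}$, where $j<J$. If $j\notin P$, its diameter is already at most $2^{-j-1}$. If $j\in P$, the doubling property of $\mathbb R^k$ splits it into at most $C_0$ parts of that diameter. Hence $S$ is covered by $C_0^{|P|}$ sets of diameter at most $2^{-J}$.

For $\theta\le1/2$, there are at most $2^{H(\theta)J}$ sets $P$ with $|P|<\theta J$, where $H$ is the binary entropy. Choose $\theta$ so that $H(\theta)+\theta\log_2C_0\le\gamma/2$. By Lemma 4, the pairs with fewer than $\theta J$ $\ell$-scales below $J$ have measure $O(2^{-\gamma J/2})$. The Borel–Cantelli lemma completes the proof. ∎

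Call the pairs in Lemma 7 *rich*. If $(x,y)$ is rich, then $x$ is an accumulation point of $E^y$.

### 6.3 The Three Cases

**Case (1): $\min\{p,q\}\le2$.** This case uses neither the continuity of $E_x$ nor $p\geq q$, so by symmetry we may suppose that $p\le2$.

If $p=1$, each $E_x$ is a single point. Lemma 4 with $r\to0$ gives $\pi=0$, a contradiction.

If $p=2$, then $E_x$ lies on an affine line, and $\pi_x$ has no atoms by (6). So for almost every $(x,y)$, the point $y$ lies strictly between two points of $E_x$. By nonnegativity, a vector of $X$ is orthogonal to $y$ exactly when it is orthogonal to both of those points. Thus
$$X\cap U_x^\perp=X\cap y^\perp.$$
Both sides are Borel maps into the space of nonempty compact subsets of $X$. If they have a common value $z$ at some $x$ and some $y$, then $x\in z\subseteq y^\perp$. So all entries in each product of fibers are zero, contradicting Lemma 5.

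**Case (2): $p\ge k-2$.** We first show that near almost every point, $X$ is closer to a line than any power of the scale.

Fix a typical $x$ and sample $h=\lceil2p/\theta\rceil$ vectors $y_1,\dots,y_h$ from $\pi_x$. Almost surely all pairs $(x,y_i)$ are rich, and any $p$ of the vectors form a basis of $U_x$.

Since $\langle x,e\rangle=1$, we have $e\notin U_x$. So $(U_x+\mathbb Re)^\perp$ has dimension $k-p-1\le1$. By (7), it contains every limit of unit secant directions of $X$ at $x$. As $x$ is not isolated, this space is a line. Choose a vector $\tau$ spanning it and a coordinate functional $\ell$ with $\ell(\tau)=\|\tau\|_\infty=1$. For $x'\in X$, write
$$x'-x=\sigma(x')\,\tau+\zeta(x'),\qquad\text{where }\sigma(x')=\ell(x'-x).$$

The vector $\zeta(x')$ lies in $\ker\ell\cap e^\perp$. No nonzero vector of this space is orthogonal to $U_x$, and $\langle\zeta(x'),y_i\rangle=\langle x',y_i\rangle$. So there is a constant $C$ such that, for every set $I$ of $p$ indices,
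$$\|\zeta(x')\|\le C\max_{i\in I}\langle x',y_i\rangle.\tag{8}$$
By (7) and (8), $\zeta(x')=o(\|x'-x\|)$. Hence $|\sigma(x')|\le\|x'-x\|\le4|\sigma(x')|$ on a neighborhood $\mathcal N$ of $x$ in $X$. Define the nonincreasing sequence
$$m(j)=\sup\bigl\{\|\zeta(x')\|:\ x'\in\mathcal N,\ 0\le\sigma(x')\le2^{-j}\bigr\}.$$

Call $j$ *common* if it is an $\ell$-scale of at least $p$ of the pairs $(x,y_i)$. For large $J$, these pairs have at least $h\theta J\ge2pJ$ $\ell$-scales below $J$ in total. The scales that are not common contribute at most $pJ$. So at least $pJ/h$ scales below $J$ are common.

Let $j$ be a large common scale. For each of $p$ indices $i$, there is a point $x''\in E^{y_i}\cap\mathcal N$ with $2^{-j-3}<\sigma(x'')\le2^{-j}$. Given $x'\in\mathcal N$ with $0\le\sigma(x')\le2^{-j-3}$, apply Lemma 6 with $t=\sigma(x')/\sigma(x'')$. The $\tau$-components cancel, so
$$\langle x',y_i\rangle\le\omega(x,x')\,\|\zeta(x')-t\zeta(x'')\|\le2\,\omega(x,x')\,m(j).$$
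Together with (8), this gives
$$m(j+3)\le\eta_j\,m(j)\quad\text{at all large common scales }j,\qquad\text{where }\eta_j\to0.$$
Below $J-3$ we can choose $\Omega(J)$ common scales spaced at least three apart. It follows that $m(J)\le2^{-2NJ}$ for every fixed $N$ and all sufficiently large $J$. The same argument with $-\ell$ and $-\tau$ treats the points with $\sigma\le0$.

Now fix $N>k/\gamma$ and put $r=2^{-J}$. Call a dyadic cube $D$ of side $r$ *flat* if $X\cap D$ lies within distance $r^{2N}$ of a line. We have shown that almost every $x$ lies in a flat cube for all large $J$. So the measure of the pairs with $x$ in a flat cube tends to $\pi(E)>0$.

On the other hand, consider one flat cube $D$. Let $Y_D$ be the set of $y$ for which $E^y\cap D$ has diameter greater than $r^N$. For such $y$, the function $\langle\cdot,y\rangle$ is $O(r^{2N})$ at two points of the line that are at least $r^N/2$ apart. It is therefore $O(r^N)$ on all of $X\cap D$. By (4),
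$$\pi\bigl((X\cap D)\times Y_D\bigr)=O(r^{\gamma N}).$$
The remaining pairs with $x\in D$ also have measure $O(r^{\gamma N})$, by Lemma 4. Only $O(r^{-k})$ cubes meet $X$, so the flat cubes carry total measure $O(r^{\gamma N-k})\to0$. This is a contradiction.

Cases (1) and (2) prove the claim for $k\le5$. By the third reduction in Section 6.1, they also show that

> **(H)** in a stable system in $\mathbb R^6$, neither marginal of $\pi$ gives positive mass to a fixed proper linear subspace.

**Case (3): $k=6$ and $p=q=3$.** This is the only remaining case, and the only one that uses (Q).

*The restricted forms are nondegenerate.* The zero set of a quadratic form of rank one or two lies in a union of two proper subspaces. Since the form $Q^*$ vanishes on $E_x$, property (6) implies that its restriction to $U_x$ has rank zero or three for almost every $x$.

Suppose that the rank is zero on a set of positive measure. A form of signature $(4,2)$ vanishes on no three-dimensional subspace, so $c=0$. Hence $\operatorname{rank}Q+\operatorname{rank}Q^*\le6$. By (H), neither matrix has rank one or two, so both have rank three.

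The form $Q^*$ is nondegenerate on the three-dimensional space $\mathbb R^6/\ker Q^*$. A subspace of this quotient on which it vanishes has dimension at most one, so $\dim Q^*U_x\le1$. Also $Q^*y\ne0$ almost everywhere, by (H). Thus $Q^*U_x=\mathbb R\,Q^*y$ on a set of pairs of positive measure. Restrict to this set and apply Lemma 5. We obtain a stable system in which almost every $y$ lies in one four-dimensional subspace, contradicting (H).

So $Q^*$ is nondegenerate on almost every $U_x$. By symmetry, $Q$ is nondegenerate on almost every $V_y$. For such $y$, the set $E^y$ lies on the nondegenerate plane conic
$$\Gamma_y=\{x'\in V_y:\ x'^\top Qx'=0,\ \langle x',e\rangle=1\}.$$

*The spaces $U_x$ and $V_y$ are almost never orthogonal.* Otherwise $U_x=V_y^\perp$ on a set of pairs of positive measure. Whenever $U_x=z=V_y^\perp$, we have $x\perp z$ and $y\in z$. So all entries in each product of fibers are zero, contradicting Lemma 5 for the restricted system.

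Now fix a typical $x$ and sample $h=\lceil2/\theta\rceil$ vectors $y_1,\dots,y_h$ from $\pi_x$. Almost surely every $(x,y_i)$ is rich and has the two properties just proved. Each $U_x\cap V_{y_i}^\perp$ is then a proper subspace of $U_x$. By (6), almost surely
$$y_l\notin V_{y_i}^\perp\qquad\text{for all }i\ne l.\tag{9}$$

*The conics $\Gamma_{y_i}$ have a common tangent at $x$.* The tangent direction of $\Gamma_{y_i}$ at $x$ is orthogonal to $e$ and to $Qx$. It is also a limit of secant directions through points of $E^{y_i}$, so it is orthogonal to $U_x$ by (7).

We have $Qx\ne0$, because $x\in V_{y_i}$ and $Q$ is nondegenerate there. For every $v\in U_x$,
$$v^\top Q^*(Qx)=c\,\langle x,v\rangle=0.$$
Since $Q^*$ is nondegenerate on $U_x$, it follows that $Qx\notin U_x$. Finally, $U_x+\mathbb R\,Qx$ is contained in $x^\perp$, while $e$ is not. So $U_x$, $Qx$ and $e$ span a five-dimensional space, and the tangent direction does not depend on $i$.

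*The contradiction.* Choose a common tangent vector $\tau$ and a coordinate functional $\ell$ with $\ell(\tau)=1$. Near $x$, parametrize $\Gamma_{y_i}$ by $\sigma=\ell(x'-x)$:
$$x'=x+\sigma\tau+\sigma^2\kappa_i+O(|\sigma|^3).\tag{10}$$
A nondegenerate conic has nonzero curvature, so $x,\tau,\kappa_i$ span $V_{y_i}$. Both $x$ and $\tau$ are orthogonal to every $y_l$. By (9), $\langle\kappa_i,y_l\rangle\ne0$ whenever $i\ne l$.

Since $h\theta\ge2$, two of the pairs $(x,y_i)$ share infinitely many $\ell$-scales. Exchanging their roles if necessary, we get indices $i\ne l$ and sequences of points $x'\in E^{y_i}$ and $x''\in E^{y_l}$ tending to $x$, whose parameters satisfy
$$0<\sigma'\le\sigma''=O(\sigma').$$
Put $t=\sigma'/\sigma''$. By (10), $x'-(1-t)x-tx''=O(\sigma'^2)$. Lemma 6 therefore gives
$$\langle x',y_l\rangle=o(\sigma'^2).$$
But (10) also gives
$$\langle x',y_l\rangle=\sigma'^2\langle\kappa_i,y_l\rangle+O(\sigma'^3),$$
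and the leading coefficient is nonzero. This contradiction completes the proof of Claim 2. ∎
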